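# THE COST OF THE CHEAPEST NEURAL LYAPUNOV CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified training searches for a Lyapunov function that branch-and-bound can verify cheaply. For lightly damped systems we determine, up to a logarithm, how cheap the best one is. Let a linear closed loop have $m$ oscillatory modes with damping of order $\mu$, with generic frequencies and mode shapes. Suppose that the verifier splits the state space into boxes and relaxes $V(x)$ and $V(F(x))$ separately, as CROWN does. Then certifying decay at rate $\mu$ takes $\Omega(\mu^{-m}/\log(1/\mu))$ boxes for *every* Lyapunov function, while a quadratic one needs $O(\mu^{-m})$. The lower bound allows any architecture, size and conditioning, any branching rule, and exact convex envelopes. It concerns the interior of the certified region, so lowering the level does not avoid it. For certificates of power-law growth it extends to nonlinear systems through their linearization. Oblique cells escape this bound, but they too have limits: we give a contractive ReLU network for which every Lyapunov function needs $e^{\Omega(n)}$ convex cells in dimension $n$.

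## 1 INTRODUCTION

A learned Lyapunov function $V$ for a closed loop $F$ is usually checked by branch-and-bound (BaB). The verifier subdivides the state space until linear bounds prove $V(F(x))\le\lambda V(x)$ on every box (Yang et al., 2024). These proofs can reach billions of boxes, and certified training tries to shorten them by changing $V$ (Shi et al., 2026). Anonymous (2027) split the cost for a given $V$ into a *frontier* term, paid near the maximal certifiable level, and a *bulk* term, paid throughout the region. They found that certified training does not consistently lower the bulk, and proposed the bulk as the target for future training methods.

This leaves two questions. How far could the best possible training lower the bulk? If there is a floor, which property of the system sets it? An analysis of one certificate at a time answers neither. A piecewise linear $V$ needs no relaxation away from its kinks, boxes can be arbitrarily elongated, and $V$ can range over any number of orders of magnitude. Nor does a small stability margin force a high cost: for a real diagonal system, $V=\|x\|_1$ is verified on the $2^n$ orthants however slow the decay.

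We answer both questions by removing $V$ from the problem. The affine bounds in a BaB proof form a Lyapunov function of their own, with one piece per leaf. It is therefore enough to show that the system has no piecewise affine Lyapunov function with few box-shaped pieces, continuous or not. There are three contributions.

- **The optimal cost over all certificates** (Section 4.2). With $m$ lightly damped modes it is $\mu^{-m}$ up to a logarithm (Theorem 4). No training improves on the exponent of the quadratic certificate.
- **A floor for nonlinear systems** (Corollary 5). The same lower bound holds near the equilibrium of a differentiable closed loop and can be read from its Jacobian.
- **What other cells can do** (Section 5). Oblique cells can reduce the count to $O(m\mu^{-1/2})$. For an explicit contractive network, however, all certificates and all convex cells give exponential cost (Theorem 7).

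## 2 Related work

**Verification cost.** The closest work is Anonymous (2027). For a fixed $V$, a monotone bounder and contracted isotropic splitting, they characterize proof size by an integral of the certified radius. Their frontier bound allows elongated boxes, but also fixes $V$ and requires per-clause acceptance. Box counts for a fixed function go back to the cluster problem in global optimization (Du & Kearfott, 1994). Limits of convex relaxations that hold for every network representing a *given* function are studied by Baader et al. (2024) and Mao et al. (2024). Here the function itself is free.

**Complexity of Lyapunov functions.** Ahmadi & Jungers (2016) show that switched linear systems admit no uniform bound on the degree or number of pieces of a Lyapunov function. Zhao et al. (2026) construct polynomial systems that force exponentially large degree. Those results concern specially built systems and particular classes of certificates. Theorem 4 concerns generic systems and all certificates. We know of no earlier bound of this kind on verification cost.

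**Tools.** Extracting a separator from a proof is the idea of feasible interpolation (Pudlák, 1997; McMillan, 2005). Annihilating a sum of ridge-like functions by a product of directional operators is classical (Diaconis & Shahshahani, 1984). Our counting of slopes adapts the parabolic Aleksandrov–Bakelman–Pucci argument (Krylov, 1976; Tso, 1985), with a covering of the contact set in the spirit of Caffarelli & Silvestre (2009). We prove the versions that we need.

## 3 Setting

The closed loop is $x_{t+1}=F(x_t)$ on $\mathbb R^n$, with $F(0)=0$. A *certificate* is any continuous $V$ with $V(0)=0$ and $V>0$ elsewhere. The specification of Yang et al. (2024) requires, on a box with a small core removed,

$$V(x)>c\quad\text{or}\quad V(F(x))\le\lambda V(x), \tag{1}$$

together with a containment clause. We count only the cost of (1) on a spherical shell $S$ inside the certified region $\{V\le c\}$ and outside the core. This is part of the bulk.

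**Verifiers.** On each convex cell $U$, a *separating verifier* has a finite convex function $V^-$ and a finite concave function $V^+$, with $V^-\le V$ and $V^+\ge V\circ F$ on $U\cap S$. It accepts $U$ only if

$$\{x\in U:\ V^-(x)\le c,\ \ V^+(x)>\lambda V^-(x)\}=\emptyset. \tag{2}$$

Interval bounds and ($\alpha$-)CROWN have this form when the computation graphs of $V(x)$ and $V(F(x))$ share only their input. The exact convex and concave envelopes are also allowed. Condition (2) covers per-clause acceptance, and it covers bounding one clause over the region cut out by the other. If the verifier discards part of a cell, the discarded convex pieces count as cells.

**Systems.** Fix a splitting $\mathbb R^n=X\oplus Y$, modal coordinates $z\in\mathbb C^m$ on $X$ with $m\ge1$, and a Euclidean norm $|x|^2=|z|^2+|w|^2$ for $x=(z,w)$. Let

$$A(z,w)=\big(r_1e^{\mathrm i\theta_1}z_1,\dots,r_me^{\mathrm i\theta_m}z_m,\ A_Yw\big),\qquad \|A_Y\|\le r_Y<1.$$

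The space $Y$ of fast modes may be trivial. Boxes are aligned with the original state coordinates. An *edge direction* is a line obtained by intersecting $X$ with coordinate hyperplanes through the origin. Let $v_1,\dots,v_q$ be unit vectors along these lines. If $X=\mathbb R^n$, the lines are the coordinate axes.

**Assumptions.**

**(A1)** *Light damping.* $\lambda=e^{-\mu}$ and $\lambda^\Gamma\le r_j\le\lambda$ for all $j$, with $\Gamma\ge1$ fixed.

**(A2)** *No resonance.* $\omega\cdot\theta\notin2\pi\mathbb Z$ for every nonzero $\omega\in\mathbb Z^m$ with $\|\omega\|_\infty\le4q$.

**(A3)** *Coupling.* No state coordinate vanishes identically on $X$, and all modal components $v_{ij}\in\mathbb C$ of all $v_i$ are nonzero.

Assumptions (A2) and (A3) hold outside a closed null set of frequencies and mode shapes. Our lower bounds also apply to any decay factor smaller than $\lambda$. The unit of length is arbitrary, and except in Theorem 7 we take

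$$S=\{x:\ 9^{-\Gamma}/8\le|x|\le8\}.$$

Constants may depend on $n$, $\theta$, $\Gamma$, $r_Y$, the modal coordinates and the norm. They never depend on $\mu$, the certificate or the partition.

## 4 The bulk that no training removes

We first turn a proof into a piecewise affine function and then count its pieces. The longer proofs are in Appendices A and B.

### 4.1 A proof is itself a Lyapunov function

**Definition 1 (Separated proof).** A *separated proof* of size $N$ on $S$ is a cover of $S$ by $N$ convex cells $U$, each with an affine function $\ell_U$ such that

$$V(F(x))\le\ell_U(x)\le\lambda V(x)\qquad(x\in U\cap S). \tag{3}$$

It is a *box proof* if the cells are axis-aligned boxes with disjoint interiors.

**Lemma 2 (Interpolation).** *The leaves of a successful run of a separating verifier form a separated proof on $S$.*

*Proof.* The convex set $\{x\in U:V^-(x)\le c\}$ contains $U\cap S$. On it, (2) places the concave function $V^+$ below the convex function $\lambda V^-$. An affine function therefore lies between them (Rockafellar, 1970, Theorem 31.1). ∎

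Set $W(x)=\ell_U(x)$ for a cell $U$ containing $x$. Whenever $x$ and $F(x)$ lie in $S$, two applications of (3) give

$$W(F(x))\le\lambda V(F(x))\le\lambda W(x). \tag{4}$$

Thus $W$ is a Lyapunov function with $N$ affine pieces, however large the network for $V$ was.

### 4.2 The optimal cost

The reason that $W$ needs many pieces is as follows. Away from the corners of the boxes, every point lies on a segment, in some edge direction, along which $W$ is affine. The dynamics rotates these directions. Hence either $W$ drops appreciably within a few steps, or it is nearly affine along many directions at once. In the second case it is close to a saddle, and a saddle cannot curve upward in all modes. But $W$ must curve upward somewhere in order to grow outward, and light damping leaves little decrease to pay for this. The corners must therefore be dense, at a spacing of about $\sqrt\mu$.

**Theorem 3 (Number of pieces).** *Assume (A1)–(A3). There are $c_0,\mu_0>0$ with the following property for $\mu\le\mu_0$. Let $N$ boxes with disjoint interiors cover $S$, and let $W$ be affine on the interior of each. Suppose that, for almost every $z\in S\cap X$, $W(z)>0$ and, if $Az\in S$, $W(Az)\le\lambda W(z)$. Then*

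$$N\ \ge\ c_0\,\frac{\mu^{-m}}{\log(1/\mu)}.$$

Here "almost every" refers to Lebesgue measure on $X$. Let $N^\star$ be the smallest size of a box proof on $S$ for $F(x)=Ax$, minimized over all certificates.

**Theorem 4 (Cost of the cheapest certificate).** *Under (A1)–(A3), for all sufficiently small $\mu$,*

$$c_0\,\frac{\mu^{-m}}{\log(1/\mu)}\ \le\ N^\star\ \le\ C\mu^{-m}.$$

*The upper bound is achieved by $V=|x|^2$ with isotropic bisection.*

*Proof.* The lower bound follows from (4) and Theorem 3, since $W(z)\ge V(Az)>0$ on $S\cap X$.

For the upper bound, use on a cube with centre $x_0$ the affine function $\ell(x)=\lambda(|x|^2-|x-x_0|^2)$. It satisfies (3) if $\lambda|x-x_0|^2\le\lambda|x|^2-|Ax|^2$ on the part of the cube in $S$. On $S$,

$$\lambda|x|^2-|Ax|^2\ge\lambda(1-\lambda)|z|^2+(\lambda-r_Y^2)|w|^2\ge(\mu+|w|^2)/C.$$

So a dyadic cube of side $s$ is split only if $s\ge\sqrt\mu/C$ and it lies within $Cs$ of $X$. There are $O(s^{-2m})$ such cubes of side $s$, and summing over dyadic $s$ gives $O(\mu^{-m})$. ∎

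When all modes are lightly damped, the optimal cost is $\mu^{-n/2}$ up to the logarithm. Rescaling carries the lower bound to nonlinear systems, provided that the removed core is small.

**Corollary 5 (Nonlinear systems).** *Let $F$ be differentiable at $0$, with a Jacobian $A$ satisfying (A1)–(A3) and $\mu\le\mu_0$. Let $\alpha_1|x|^\nu\le V(x)\le\alpha_2|x|^\nu$ near $0$, for some $\alpha_1,\alpha_2,\nu>0$. Then for all sufficiently small $R>0$, every box proof on the shell $RS$ has at least $c_0\mu^{-m}/\log(1/\mu)$ boxes.*

The constant $c_0$ is that of Theorem 3. In particular it does not depend on $\alpha_1$, $\alpha_2$ or $\nu$.

## 5 Beyond boxes

Some recent methods verify on polytopes or simplices (Wayment et al., 2026; Bailkoski et al., 2026). Cells adapted to the modes can achieve what no choice of certificate achieves on boxes.

**Proposition 6 (Oblique cells).** *If $X=\mathbb R^n$ and all $r_j\le\lambda^2$, then some certificate has a separated proof of size $O(m\mu^{-1/2})$.*

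*Proof.* Choose an integer $k=O(\mu^{-1/2})$, $k\ge3$, with $\cos(\pi/k)\ge\lambda$. Let $V(z)=\max_{j,l}\operatorname{Re}(e^{2\pi\mathrm il/k}z_j)$. Then $V(Az)\le\lambda^2\max_j|z_j|\le\lambda V(z)$. Take $\ell=\lambda V$ on each of the $mk$ convex cones where $V$ is linear. ∎

For nonlinear dynamics this escape can fail. Suppose that the preimages of a state are spread in many directions. A convex cell that holds many of them must also contain points much nearer the origin, and (3) forces $V$ to be too large there.

**Theorem 7 (All convex cells).** *There is an absolute constant $c_1>0$ with the following property. For every power of two $n\ge2$, there is an explicit ReLU network $F:\mathbb R^n\to\mathbb R^n$ with two hidden layers of width $4n$, $F(0)=0$ and Lipschitz constant at most $1/2$, such that for every certificate and every $\lambda\in(0,1)$, every separated proof on $\{1/32\le|x|\le1\}$ has at least $e^{c_1n}$ cells.*

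The stability of this system is immediate, since $|x|$ at least halves at each step. The exponential cost comes entirely from the form of the proof.

## 6 Discussion

For lightly damped systems the bulk has a floor that belongs to the closed loop, and its exponent is the number of slow oscillatory modes. Training $V$ can enlarge the certified region and improve constants. To go below the floor, a pipeline must change something else. It can add damping through the controller, adapt its cells to the modes, or bound $V(F(x))-\lambda V(x)$ in a way that exploits cancellation between the two terms. Theorem 7 shows that the first two remedies do not suffice in general.

**Limitations.** A logarithmic gap remains in Theorem 4. The result is asymptotic in $\mu$ at fixed dimension, and its constants are far too weak to predict counts on benchmarks. The certified decay rate must be at least a fixed fraction of the true rate. Theorem 4 does not cover verifiers that cut boxes along oblique bounds of the decrease clause and then relax again. None of the lower bounds covers branching on hidden neurons, or joint Taylor or semidefinite bounds on the difference.

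## References

Amir Ali Ahmadi and Raphaël M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21, 2016.

Anonymous. On the cost of certifying neural Lyapunov functions. Under review at ICLR, 2027.

Maximilian Baader, Mark Niklas Müller, Yuhao Mao, and Martin Vechev. Expressivity of ReLU-networks under convex relaxations. In *ICLR*, 2024.

William Bailkoski, Filip Cano, Mirco Giacobbe, Thomas Henzinger, and Konstantin Kueffner. Neural certificate distillation. arXiv:2612.21096, 2026.

Luis Caffarelli and Luis Silvestre. Regularity theory for fully nonlinear integro-differential equations. *Communications on Pure and Applied Mathematics*, 62, 2009.

Shai Dekel and Dany Leviatan. Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Foundations of Computational Mathematics*, 4, 2004.

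Persi Diaconis and Mehrdad Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5, 1984.

Kaisheng Du and R. Baker Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

Nicolai V. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal*, 17, 1976.

Yuhao Mao, Yani Zhang, and Martin Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816, 2024.

Kenneth L. McMillan. An interpolating theorem prover. *Theoretical Computer Science*, 345, 2005.

Pavel Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 1997.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

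Zhouxing Shi, Haoyu Li, Cho-Jui Hsieh, and Huan Zhang. Certified training with branch-and-bound for Lyapunov-stable neural control. In *L4DC*, 2026.

Kaising Tso. On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations. *Communications in Partial Differential Equations*, 10, 1985.

Jesse Wayment, Brian Yarbrough, Jingbo Wang, Shreyas Sundaram, and Philip E. Paré. HyParLyVe: Hyperplane partitioning for neural Lyapunov verification. arXiv:2605.03992, 2026.

Lujie Yang, Hongkai Dai, Zhouxing Shi, Cho-Jui Hsieh, Russ Tedrake, and Huan Zhang. Lyapunov-stable neural control for state and output feedback: A novel formulation. In *ICML*, 2024.

## A Proof of Theorem 3

We work in $X=\mathbb C^m$ with its real inner product, and $\mu$ is always sufficiently small. We write $\mathbb B(z,s)$ for a ball and $\mathbb B_s=\mathbb B(0,s)$. By (A3), the face hyperplanes of the boxes meet $X$ in a null set, on which we set $W=0$. The function $W$ is bounded on $S$.

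### A.1 Rotated edge directions

Let $A_0=\operatorname{diag}(e^{\mathrm i\theta_j})$, $J=(4q+1)^m$ and $\gamma=\min_{i,j}|v_{ij}|^2>0$. For $a\in\mathbb R^m$, write $|a|_\infty=\max_j|a_j|$. Call $a$ *balanced* if $\min_ja_j\le-\gamma|a|_\infty$. A *saddle* is a function

$$Q(z)=\text{affine}+\sum_ja_j|z_j|^2\quad\text{with $a$ balanced.}$$

Affine functions are saddles with $a=0$.

**Lemma 8.** *(a) There is $\kappa\in(0,1)$ such that, for every unit $\xi$, any $J$ consecutive integers include a $k$ with $\min_i|\langle\xi,A_0^{-k}v_i\rangle|\ge2\kappa$.*

*(b) Let $i_0,\dots,i_{J-1}\in\{1,\dots,q\}$. A polynomial whose second derivative along $A_0^{-k}v_{i_k}$ vanishes identically for every $0\le k<J$ is a saddle.*

*Proof.* Let $f$ be a real polynomial of degree at most two. Suppose that for each $0\le k<J$ some $i$ has $f(A_0^{-k}v_i)=0$. The trigonometric polynomial

$$\phi\mapsto\prod_{i=1}^qf(e^{\mathrm i\phi_1}v_{i1},\dots,e^{\mathrm i\phi_m}v_{im})$$

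has frequencies in $\{-2q,\dots,2q\}^m$ and vanishes at $\phi=-k\theta$ for $0\le k<J$. By (A2), the $J$ numbers $e^{-\mathrm i\omega\cdot\theta}$ for these frequencies are distinct. The Vandermonde determinant shows that all coefficients vanish. By analyticity one factor vanishes identically, so $f=0$ on the torus $\{|z_j|=|v_{ij}|\ \forall j\}$ for some $i$. All radii of this torus are positive.

If $f$ is linear, this forces $f=0$. Compactness of the unit sphere gives (a) for the integers $0,\dots,J-1$. Rotating $\xi$ gives it for every other window.

If $f$ is a quadratic form, its Fourier coefficients on the torus show that $f=\sum_ja_j|z_j|^2$ with $\sum_ja_j|v_{ij}|^2=0$. The weights $|v_{ij}|^2$ are at least $\gamma$ and sum to one, so $a$ is balanced.

For (b), apply this to the Hessian at each point. In real coordinates, all mixed second derivatives vanish, and the two pure second derivatives belonging to each mode agree. Any first derivative of their common value is then a derivative of a mixed second derivative, hence zero. So the Hessian is constant. ∎

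Let $v_{k,i}$ be the unit vector along $A^{-k}v_i$. For $k$ in any fixed finite range, it is within $O(\mu)$ of $A_0^{-k}v_i$. Part (a) therefore holds for $v_{k,i}$ with $\kappa$ in place of $2\kappa$.

### A.2 Slow decrease forces a saddle

A bounded measurable $g$ on $\mathbb B_2$ is *$k$-ruled* if, up to a null set, $\mathbb B_2$ is a disjoint union of measurable sets $E_{k,1},\dots,E_{k,q}$, where $E_{k,i}$ is a union of full chords of $\mathbb B_2$ parallel to $v_{k,i}$ and $g$ is affine on each of these chords. The sets can be arbitrarily irregular, which is how we accommodate thin boxes.

**Lemma 9 (Rigidity).** *There are constants $C$ and an even integer $\tau$ with the following property. Let $g_0\ge g_1\ge\dots\ge g_\tau$ almost everywhere, where $g_k$ is $k$-ruled, and let $D=\int_{\mathbb B_{1/4}}(g_0-g_\tau)$. Then some saddle $Q$, with coefficients $a$, satisfies*

$$\int_{\mathbb B_2}|g_{\tau/2}-Q|\le C\,(D+\mu|a|_\infty).$$

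*Proof.* **Step 1: a polynomial on a small ball.** Write $\Delta_ug(\xi)=g(\xi+u)-g(\xi)$, and fix $u$. A *selection* is a sequence $\iota\in\{1,\dots,q\}^J$, indexed by $0\le k<J$. By Lemma 8(a), $\sum_k\langle\xi,v_{k,\iota_k}\rangle^2\ge\kappa^2|\xi|^2$ for all $\xi$. Hence

$$u=\sum_{k<J}u_{\iota,k},\qquad u_{\iota,k}\in\mathbb Rv_{k,\iota_k},\qquad|u_{\iota,k}|\le|u|/\kappa.$$

By telescoping, $\Delta_u$ is a sum of $J$ operators, the $k$-th being $\Delta_{u_{\iota,k}}$ composed with a translation. All these operators commute. Each term in the expansion of $\Delta_u^{J+1}$ thus contains a factor $\Delta_{u_{\iota,k}}^2$ for some $k$.

Multiply these expansions over all selections, and put $d=(J+1)q^J$. This writes $\Delta_u^d$ as a sum of $J^d$ terms $\Pi$. Each $\Pi$ is a signed sum of $2^d$ translations of length at most $C|u|$. For every selection $\iota$, it has a factor $\Delta^2_{u_{\iota,k(\iota)}}$.

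Fix $\Pi$ and consider the pairs $(k(\iota),\iota_{k(\iota)})$. For some $k$, all of $(k,1),\dots,(k,q)$ occur among them. Otherwise, choose a missing pair $(k,\iota_k)$ for every $k$; the resulting selection $\iota$ contributes one of these missing pairs, a contradiction.

For this $k$, the operator $\Pi$ contains a second difference along each $v_{k,i}$. It annihilates each $g_k\mathbf 1_{E_{k,i}}$, and hence $g_k$, wherever all its translates stay in $\mathbb B_2$.

Choose a constant $r>0$ so small that, for $|u|\le2r$, all these translates of $\mathbb B_r$ lie in $\mathbb B_{1/4}$. It depends only on $J$, $q$ and $\kappa$. Almost everywhere on $\mathbb B_r$ we have $\Pi g_0=\Pi(g_0-g_k)$. Since $0\le g_0-g_k\le g_0-g_\tau$,

$$\sup_{|u|\le2r}\int_{\mathbb B_r}|\Delta_u^dg_0|\le CD.$$

Whitney's theorem says that on a bounded convex domain the $L^1$ distance to polynomials of degree less than $d$ is at most a constant times the supremum of the $L^1$ norms of the $d$-th differences within the domain (Dekel & Leviatan, 2004). So there is such a polynomial $P$ with

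$$\int_{\mathbb B_r}|g_k-P|\le CD\qquad(0\le k\le\tau). \tag{5}$$

**Step 2: enlarging the ball.** Let $r\le R\le2$ and $R'=\min\{2,(1+\kappa^2/8)R\}$. Take $\xi\in\mathbb B_{R'}$. By Lemma 8(a), any $J$ consecutive indices include a $k$ for which all lines $\xi+\mathbb Rv_{k,i}$ have squared distance at most

$$(1-\kappa^2)R'^2\le(1-\kappa^2/2)R^2$$

from the origin. They meet $\mathbb B_R$ in chords of length at least $\kappa r$. For almost every $\xi$, the function $g_k-P$ is a polynomial of degree less than $d$ along one of these lines within $\mathbb B_2$. Equivalence of norms on such polynomials gives

$$|g_k-P|(\xi)\le C\sum_i\int_{\mathbb B_R\cap(\xi+\mathbb Rv_{k,i})}|g_k-P|.$$

For $J\le l\le\tau-J$, choose such indices $k'\in[l-J,l)$ and $k\in(l,l+J]$. Monotonicity gives $|g_l-P|\le|g_{k'}-P|+|g_k-P|$ at $\xi$. By Fubini's theorem,

$$\int_{\mathbb B_{R'}}|g_l-P|\le C\sum_{|k-l|\le J}\int_{\mathbb B_R}|g_k-P|.$$

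A number $n_0$ of enlargements, depending only on $r$ and $\kappa$, takes the radius from $r$ to $2$. Set $\tau=2Jn_0$. Then (5) gives $\int_{\mathbb B_2}|g_{\tau/2}-P|\le CD$.

**Step 3: the polynomial is nearly a saddle.** For each $k<J$, choose $i_k$ such that $E_{k,i_k}$ occupies at least a fraction $1/q$ of $\mathbb B_{r/2}$, and write $v=v_{k,i_k}$. At a point $\xi\in E_{k,i_k}\cap\mathbb B_{r/2}$, the restriction of $g_k-P$ to $\xi+\mathbb Rv$ is a polynomial with second derivative $-\partial_v^2P$. Thus $|\partial_v^2P(\xi)|$ is at most $C$ times the integral of $|g_k-P|$ over the chord of $\mathbb B_r$ on this line. Integrating and using (5),

$$\int_{E_{k,i_k}\cap\mathbb B_{r/2}}|\partial_v^2P|\le CD.$$

Fix a norm on polynomials of degree less than $d$. The measure of $\{|f|\le\epsilon\}\cap\mathbb B_{r/2}$ tends to zero with $\epsilon$, uniformly over $\|f\|=1$, by compactness. Hence $\|\partial_v^2P\|\le CD$.

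Replacing $v$ by $A_0^{-k}v_{i_k}$ changes this norm by at most $C\mu\|\nabla^2P\|$. By Lemma 8(b), the common kernel of the resulting $J$ linear maps consists of saddles. There are finitely many selections, so some saddle $Q$ satisfies

$$\|P-Q\|\le C(D+\mu\|\nabla^2P\|)\le C(D+\mu|a|_\infty+\mu\|P-Q\|).$$

Absorb the last term and combine with Step 2. ∎

### A.3 Local averages along trajectories

Let $T$ be the largest even integer with $\tau T\Gamma\mu\le\log2$. Then $T\asymp1/\mu$, and on $X$ we have $\|A^k\|\le1$ and $\|A^{-k}\|\le2$ for $0\le k\le\tau T$.

A *corner* is a point of $X$ lying on $2m$ face hyperplanes of one box whose normals are independent on $X$. There are at most $4^nN$ corners. For $0\le t<T$, let $\mathcal C_t$ be the set of points $A^{-k}\zeta$, with $\zeta$ a corner and $\tau t\le k\le\tau(t+1)$. It has at most $CN$ elements.

Let $\varphi$ be the probability density proportional to $(1-|\xi|)_+$, and define

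$$\overline W_t(z,s)=\int W\big(A^{\tau t}(z+s\xi)\big)\varphi(\xi)\,d\xi.$$

We use this only for $9^{-\Gamma}/2\le|z|\le7$ and $s\le9^{-\Gamma}/16$. In that range $A^k\mathbb B(z,4s)\subset S$ for $0\le k\le\tau T$.

**Lemma 10 (One step).** *There are constants $C$ and $h\in(0,1/10]$ with the following property. If $t<T$ and $\operatorname{dist}(z,\mathcal C_t)\ge Cs$, then there are $b\in X$ and a balanced $a$ such that, for all $|\xi|\le h$ and $|\varrho-1|\le h$,*

$$\overline W_{t+1}(z+s\xi,\varrho s)\le\overline W_t(z,s)+\langle b,\xi\rangle+\sum_ja_j|\xi_j|^2+C(|\varrho-1|+\mu)|a|_\infty. \tag{6}$$

*Proof.* For $0\le k\le\tau$, consider a box and those of its face hyperplanes that meet $\mathbb B(A^{\tau t+k}z,2s)$. If their normals had rank $2m$ on $X$, there would be a corner within a constant multiple of $s$ of the centre. The hypothesis excludes this. So the normals all vanish on some edge direction, and the interior of the box meets the ball in a union of full chords in that direction.

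Consequently $g_k(\xi)=W(A^{\tau t+k}z+sA^k\xi)$ is $k$-ruled, and these functions decrease in $k$. Apply Lemma 9 and change variables to

$$G_k(\xi)=g_k(A^{\tau t}\xi)=W\big(A^{\tau t+k}(z+s\xi)\big).$$

This multiplies each coefficient $a_j$ by a number in $[1/4,1]$. From here on, including in the statement of this lemma, "balanced" is understood with $\gamma/4$ in place of $\gamma$. We obtain a saddle $Q$ with

$$\int_{\mathbb B_2}|G_{\tau/2}-Q|\le C(D'+\mu|a|_\infty),\qquad D'=\int_{\mathbb B_{1/2}}(G_0-G_\tau).$$

Let $\widetilde\varphi$ be the density $\varphi$ dilated by $\varrho$ and centred at $\xi$. Both densities are supported in $\mathbb B_2$. Both are at least a constant $c_2>0$ on $\mathbb B_{1/2}$, and $\|\widetilde\varphi-\varphi\|_\infty\le Ch$. The difference of the two averages in (6) is

$$
\begin{aligned}
\int G_\tau\widetilde\varphi-\int G_0\varphi
&=-\int(G_{\tau/2}-G_\tau)\widetilde\varphi-\int(G_0-G_{\tau/2})\varphi+\int G_{\tau/2}(\widetilde\varphi-\varphi)\\
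&\le-c_2D'+Ch(D'+\mu|a|_\infty)+\int Q(\widetilde\varphi-\varphi).
\end{aligned}
$$

Choose $h$ with $Ch\le c_2$. Since $\varphi$ is radial, the last integral equals $\langle b,\xi\rangle+\sum_ja_j|\xi_j|^2$ plus a constant times $(\varrho^2-1)\sum_ja_j$, where $b=\nabla Q(0)$. ∎

### A.4 A minimum principle on slices

Write $z=x+\mathrm iy$, where from now on $x,y\in\mathbb R^m$. We restrict $W$ to slices with $y$ fixed. A slice contains one direction from every mode, so a saddle with $a\ne0$ curves downward somewhere within it.

Let $\sigma=\sqrt{L/T}$, with $L\ge1$ a constant to be chosen, and let

$$Z=\{z:\ 2\le|z|\le8,\ W(A^{\tau T}z)<1\}.$$

Two quantities measure how much of the corners and of $Z$ a slice sees:

$$\Phi(y)=T^{-m-1}\sum_{t<T}\sum_{\zeta\in\mathcal C_t}|\operatorname{Im}\zeta-y|^{-m},\qquad\Psi(y)=\sigma^{-m}\operatorname{vol}\{z\in Z:|\operatorname{Im}z-y|\le\sigma\}.$$

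**Lemma 11 (Minimum principle).** *There are constants $L,\eta,\varepsilon>0$ with the following property. Let $9^{-\Gamma}/2\le|y|\le1$, $\Phi(y)\le\varepsilon$ and $\Psi(y)\le\varepsilon$. Let $z_0=x_0+\mathrm iy$ with $|x_0|\le1$, and suppose that $\mathbb B(z_0,e^{-\eta T/2})$ meets no face hyperplane. Then $W(z_0)\ge1/4$.*

*Proof.* Suppose that $W(z_0)<1/4$. We will choose $L$ large, then $\eta$ small, then $\varepsilon$ small, and finally $\mu$ small. In this proof the constants $C$ do not depend on $L$, $\eta$ or $\varepsilon$.

**Step 1: a slowly varying scale.** For $0\le t\le T$, define

$$\widehat s_t(x)=\eta\min_{t'<T,\ \zeta\in\mathcal C_{t'}}\Big(|x-\operatorname{Re}\zeta|+e^{\eta|t-t'|}\,|y-\operatorname{Im}\zeta|\Big),$$

$$s_t(x)=\min\big\{\widehat s_t(x),\ \sigma e^{-\eta(T/2-t)_+}\big\}.$$

These functions are positive because $\Phi(y)<\infty$. They are $\eta$-Lipschitz in $x$ and change by a factor of at most $e^\eta$ from $t$ to $t+1$. For $t<T$ we also have $s_t(x)\le2\eta\operatorname{dist}(x+\mathrm iy,\mathcal C_t)$, so Lemma 10 applies at scale $s_t(x)$.

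Using $\int_{\mathbb R^m}(|x|+\delta)^{-2m}dx=C\delta^{-m}$ and $\sum_te^{-m\eta|t-t'|}\le C/\eta$, we get

$$T^{-m-1}\sum_{t<T}\int_{\mathbb R^m}\widehat s_t(x)^{-2m}\,dx\le C\eta^{-2m-1}\Phi(y). \tag{7}$$

**Step 2: contact points.** Put

$$u_t(x)=\overline W_t(x+\mathrm iy,s_t(x))\ge0,\qquad\psi(x)=(|x|-4)_+^2.$$

The function $u_t$ is continuous, and $\psi$ has a 2-Lipschitz gradient. For slopes $p\in\mathbb R^m$ with $|p|\le1/100$, let

$$f_t(p)=\min_{|x|\le6}\big[u_t(x)+\psi(x)-p\cdot x\big],\qquad e_t(p)=\big(f_t(p)-f_{t+1}(p)\big)_+.$$

Always $f_t(p)\ge-0.06$. Since $W$ is affine on $\mathbb B(z_0,s_0(x_0))$, we have $u_0(x_0)=W(z_0)$, and so $f_0(p)\le0.26$.

Assume that $t<T$ and $f_t(p)\le0.36$. A minimizer $x$ then has $u_t(x)+\psi(x)\le0.42$, so

$$|x|<5,\qquad u_t(x)<1/2. \tag{8}$$

Write $s=s_t(x)$, $\chi=\mathbf 1\{|x|\ge7/2\}$ and $\Lambda=e_t(p)+\chi s^2$. For $\xi\in\mathbb R^m$ with $|\xi|\le h$, let

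$$\Xi(\xi)=(u_{t+1}+\psi)(x+s\xi)-p\cdot(x+s\xi)-f_t(p).$$

The ratio $s_{t+1}(x+s\xi)/s$ is within $3\eta$ of one. The definition of $f_{t+1}$ and (6) give, for some $b'\in\mathbb R^m$ and a balanced $a$,

$$-e_t(p)\le\Xi(\xi)\le b'\cdot\xi+\sum_ja_j\xi_j^2+C(\eta+\mu)|a|_\infty+\chi s^2|\xi|^2. \tag{9}$$

Average (9) over the two vectors of length $h$ on the axis where $a_j$ is smallest. For small $\eta$ and $\mu$, this gives $|a|_\infty\le C\Lambda$. Taking $\xi$ opposite to $b'$ then gives $|b'|\le C\Lambda$. Therefore

$$\sup_{|\xi|\le h}|\Xi(\xi)|\le C\Lambda,\qquad f_{t+1}(p)-f_t(p)\le\Xi(0)\le C(\eta+\mu)\Lambda. \tag{10}$$

If $f_{t+1}(p)>f_t(p)$, then $e_t(p)=0$ and $\Lambda\le L/T$. Require $C(\eta+\mu)L\le0.1$. Each increase is then at most $0.1/T$. By induction $f_t(p)\le0.36$ for all $t$, so (8) and (10) hold throughout.

**Step 3: most slopes drop slowly.** For every $p$,

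$$\sum_te_t(p)\le0.26+0.06+0.1<1/2.$$

So fewer than $T/4$ times have $e_t(p)>2/T$. Let $\mathcal P_t=\{p:|p|\le1/100,\ e_t(p)\le2/T\}$. Integrating over $p$,

$$\frac1T\sum_{T/2\le t<T}\operatorname{vol}(\mathcal P_t)\ge c_3, \tag{11}$$

where $c_3>0$ depends only on $m$.

**Step 4: few slopes can drop slowly.** Fix $T/2\le t<T$, so that $s_t=\min\{\widehat s_t,\sigma\}$. Choose a minimizer for every $p\in\mathcal P_t$. By the Vitali covering lemma, there are finitely many of these minimizers $x_l$, with slopes $p_l$ and scales $\delta_l=s_t(x_l)$, such that the balls of radius $h\delta_l/20$ around them in $\mathbb R^m$ are disjoint, and the balls of radius $h\delta_l/4$ cover all chosen minimizers.

Suppose that the minimizer for $p$ lies in the $l$-th larger ball. Its scale is between $\delta_l/2$ and $2\delta_l$. Hence (10), for $p$ and for $p_l$, applies on that whole ball. Subtracting the two functions, we find that $(p-p_l)\cdot x$ oscillates there by at most $C(1/T+\chi_l\delta_l^2)$, where $\chi_l=\mathbf 1\{|x_l|\ge3\}$. It follows that

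$$\operatorname{vol}(\mathcal P_t)\le C\sum_l\Big(\frac1{T\delta_l}+\chi_l\delta_l\Big)^m. \tag{12}$$

Consider first the indices with $\delta_l<\sigma$. They satisfy $\delta_l\le L/(T\delta_l)$, and $\widehat s_t$ is comparable to $\delta_l$ on the $l$-th disjoint ball. Their contribution to (12) is at most

$$C(L/T)^m\sum_l\delta_l^{-m}\le C(L/T)^m\int\widehat s_t^{\,-2m}.$$

There are at most $C\sigma^{-m}$ indices with $\delta_l=\sigma$. Since $1/(T\sigma)=\sigma/L$, they contribute at most

$$CL^{-m}+C\sigma^m\,\#\{l:\delta_l=\sigma,\ \chi_l=1\}.$$

For an index counted here, $\mathbb B(x_l+\mathrm iy,\sigma)$ lies in $\{2\le|z|\le8\}$. Almost everywhere on this ball outside $Z$, we have $W\circ A^{\tau t}\ge W\circ A^{\tau T}\ge1$. Since $W\ge0$ and $u_t(x_l)<1/2$, the set $Z$ occupies a constant fraction of the ball. These balls have bounded overlap and lie in $\{|\operatorname{Im}z-y|\le\sigma\}$. So their number is at most $C\sigma^{-m}\Psi(y)$.

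Sum over $t$ and use (7) and (11):

$$c_3\le CL^{-m}+C\varepsilon+CL^m\eta^{-2m-1}\varepsilon.$$

Choose $L$ so that the first term is at most $c_3/3$. Choose $\eta$ as required in Steps 1 and 2. A sufficiently small $\varepsilon$ now gives a contradiction. ∎

### A.5 Conclusion

The numbers $L,\eta,\varepsilon$ are now fixed. Let $\beta>0$ be a small constant, and suppose for contradiction that

$$N\le\beta\,T^m/\log T. \tag{13}$$

The constants $C$ below do not depend on $\beta$. Let $O=\{z\in X:1\le|z|\le8\}$. We claim that, for every $M>0$,

$$\operatorname{vol}\{z\in O:W(z)<M\}\le\beta\quad\Longrightarrow\quad\operatorname{vol}\{z\in O:W(z)<2M\}\le\beta. \tag{14}$$

After rescaling $W$, we may take $M=1$.

**Few slices are bad.** Call $y$ with $|y|\le1$ *bad* if $\Phi(y)>\varepsilon$ or $\Psi(y)>\varepsilon$. The map $A^{\tau T}$ sends $\{2\le|z|\le8\}$ into $O$, so $\operatorname{vol}Z\le4^m\beta$. By Fubini's theorem, $\int\Psi\le C\beta$.

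For $\Phi$, first discard all $y$ within $T^{-2}$ of some $\operatorname{Im}\zeta$ with $\zeta\in\bigcup_t\mathcal C_t$. They have measure at most $CNT^{1-2m}\le C\beta$. On the rest of the unit ball, each function $|\operatorname{Im}\zeta-y|^{-m}$ has integral at most $C\log T$. So $\Phi$ has integral at most $CNT^{-m}\log T\le C\beta$ there. By Markov's inequality, the bad $y$ have measure at most $C\beta$.

**Three families of slices.** Multiplying the modal coordinates by a common phase changes neither $A$ nor the norm. Lemma 11 and the last estimate therefore apply to the slices of each projection

$$\pi_\alpha z=\operatorname{Im}(e^{-\mathrm i\alpha}z),\qquad\alpha\in\{0,\pi/3,2\pi/3\}.$$

Any two of these satisfy $|\pi_\alpha z|^2+|\pi_{\alpha'}z|^2\ge|z|^2/2$. Hence each pair forms a linear coordinate system on $X$, and at least two projections of any $z$ have norm at least $|z|/2$.

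Let $I=\{z\in X:9^{-\Gamma}\le|z|\le1\}$. By Lemma 11, a point of $I$ with $W<1/4$ either has two bad projections or lies within $e^{-\eta T/2}$ of a face hyperplane. Thus

$$\operatorname{vol}\{z\in I:W(z)<1/4\}\le C\beta^2+CNe^{-\eta T/2}.$$

**Returning along trajectories.** Let $T'=\lceil\mu^{-1}\log8\rceil$, so that $1/9\le\lambda^{T'}\le1/8$. Trajectories from $O$ stay in $S$ for $T'$ steps and end in $I$. Hence $W(z)\ge8W(A^{T'}z)$ almost everywhere on $O$. The determinant of $A^{T'}$ on $X$ is at least $9^{-2m\Gamma}$, so

$$\operatorname{vol}\{z\in O:W(z)<2\}\le C\beta^2+CT^me^{-\eta T/2}.$$

Fix $\beta<\min\{1,\operatorname{vol}O\}$ with $C\beta\le1/2$. For small $\mu$ the right side is at most $\beta$, which proves (14).

Since $W>0$ almost everywhere, the hypothesis of (14) holds for some $M>0$. It then holds for $2^kM$ for every $k$, which contradicts the boundedness of $W$. So (13) is false, and $T\asymp1/\mu$ gives Theorem 3. ∎

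## B Remaining proofs

### B.1 Proof of Corollary 5

Suppose that there are box proofs on $R_jS$, with $R_j\to0$, each smaller than the stated bound. Rescale them to proofs on $S$ for

$$F_j(x)=F(R_jx)/R_j,\qquad V_j(x)=V(R_jx)/R_j^\nu.$$

Then $F_j\to A$ uniformly on $S$. For large $j$, each rescaled affine function satisfies

$$\alpha_1|F_j(x)|^\nu\le\ell_U(x)\le\alpha_28^\nu\qquad(x\in U\cap S).$$

Intersect the boxes with a fixed cube containing $S$. Pass to a subsequence along which their number is constant and their endpoints converge. The closed limit boxes cover $S$ and have disjoint interiors.

If the interior of a limit box meets the interior of $S$, its affine functions are uniformly bounded on a fixed open ball. They therefore converge along a further subsequence. These limits define $W$, and we set $W=0$ on the other boxes.

By (A3), for almost every $z\in X$, neither $z$ nor $Az$ lies on a limit face hyperplane or on $\partial S$. For such $z\in S$ we get $W(z)\ge\alpha_1|Az|^\nu>0$. If also $Az\in S$, then (4) passes to the limit and gives $W(Az)\le\lambda W(z)$. This contradicts Theorem 3. ∎

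### B.2 Proof of Theorem 7

**The network.** Consider the planar map

$$(a,b)\mapsto\Big(|a|-|b|,\ \tfrac12\big(|a+b|-|a-b|\big)\Big)=\big(|a|-|b|,\ \operatorname{sign}(ab)\min\{|a|,|b|\}\big).$$

It is even, positively homogeneous and 2-Lipschitz, and it uses eight ReLUs. Every $(a',b')$ has a preimage whose coordinates have absolute values $|b'|$ and $|a'|+|b'|$, in some order. This preimage has norm at most $2|(a',b')|$.

Group the coordinates of $\mathbb R^n$ into pairs, and write $x_j\in\mathbb R^2$ for the $j$-th pair. Let $\mathcal D$ apply the planar map to every pair. Let $H=H^{-1}$ be the Sylvester–Hadamard matrix with entries $\pm n^{-1/2}$. Define

$$F=\tfrac18\,\mathcal D\circ H\circ\mathcal D.$$

This network has the stated size and is $\tfrac12$-Lipschitz.

**Preimages are spread out.** Fix $y\ne0$. Choose $x'$ with $\mathcal D(x')=y$ and $|x_j'|\le2|y_j|$. Multiplying the pairs of $x'$ by independent uniform signs preserves both properties. Each coordinate of $w=Hx'$ is then a Rademacher sum of variance at most $8|y|^2/n$, so its fourth moment is at most $3(8|y|^2/n)^2$. Fix signs for which $\sum_j|w_j|^4\le384|y|^4/n$.

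Choose $x$ with $\mathcal D(x)=8w$ and $|x_j|\le16|w_j|$. Let $\xi$ be $x$ with its pairs multiplied by new independent uniform signs. Then, with $C_1$ an absolute constant,

$$F(\xi)=y,\qquad2|y|\le|\xi|\le32|y|,\qquad\sum_j|x_j|^4\le C_1|y|^4/n.$$

The lower bound on $|\xi|$ holds because $F$ is $\tfrac12$-Lipschitz.

Let $u$ be a unit vector. The pairs with $|x_j|^2>16C_1|y|^2/n$ have total squared norm at most $|y|^2/16$. They contribute at most $|y|/4$ to $\langle u,\xi\rangle$. The other pairs contribute a Rademacher sum whose squared coefficients add up to at most $16C_1|y|^2/n$. Hoeffding's inequality gives

$$\Pr\big[\langle u,\xi\rangle\ge|y|\big]\le e^{-c_1n},\qquad c_1=\frac9{512\,C_1}. \tag{15}$$

**The contradiction.** Let $y$ maximize $V$ on the sphere of radius $1/32$. All values of $\xi$ lie in the shell $\{1/32\le|x|\le1\}$. If a separated proof has fewer than $e^{c_1n}$ cells, some cell $U$ contains $\xi$ with probability greater than $e^{-c_1n}$. Let $U'\subset U$ be the convex hull of the values of $\xi$ that lie in $U$.

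By (15), $U'$ lies in no halfspace $\{\langle u,\cdot\rangle\ge|y|\}$ with $|u|=1$. By separation, it meets the open ball of radius $|y|$. It also contains points of norm at least $2|y|$, so it contains a point $x^\ast$ with $|x^\ast|=|y|$.

By (3), $\ell_U\ge V(y)$ at every value of $\xi$ in $U$, and hence on $U'$. Since $x^\ast$ lies in $U$ and in the shell,

$$V(y)\le\ell_U(x^\ast)\le\lambda V(x^\ast)\le\lambda V(y).$$

This is impossible, because $V(y)>0$ and $\lambda<1$. ∎
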